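# Solving Constrained Linear Inverse Problems at the Rate of Their Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheriff, Redel and Mohajerin Esfahani showed that minimizing a norm-like cost under a quadratic constraint is equivalent to a smooth convex problem, and obtained the rate $O(1/k^2)$. Under the same assumptions, we give a method that converges exponentially, with a rate set by a statistical dimension of the instance. It accesses the cost only through a linear oracle, and the conditioning enters only through a logarithm. Under Gaussian noise, the expected number of oracle calls per digit of accuracy is bounded by the usual complexity measures of the true signal. This holds for every cost and every measurement operator, with no restricted isometry, error bound or complementarity condition. The dependence on the dimension parameter is optimal for deterministic linear-oracle methods.

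**Keywords:** linear inverse problems, atomic norms, degrees of freedom, oracle complexity.

## 1 Introduction

A Linear Inverse Problem (LIP) asks for a signal $f_0$, given measurements $x=\phi(f_0)+\xi\in\mathbb R^n$ corrupted by noise $\xi$. A standard estimator minimizes a convex cost that favours sparsity, low rank or a similar structure. Its accuracy is governed by Gaussian widths and degrees of freedom, which can be far smaller than $n$ (Chandrasekaran et al., 2012; Amelunxen et al., 2014; Chatterjee, 2014). We show that these quantities also bound the number of iterations needed to compute the estimator, at precisions arbitrarily far below the noise level.

### 1.1 Problem setup

Let $\mathbb H$ be a finite-dimensional Hilbert space and $\phi:\mathbb H\to\mathbb R^n$ a linear map with adjoint $\phi^a$. We study

$$c^*=\min\{c(f):\ \|x-\phi(f)\|\le\epsilon\},\tag{1}$$

where the cost $c$ has unit ball $B_c=\{c\le1\}$. A *$\delta$-solution* is an exactly feasible $f$ with $c(f)\le(1+\delta)c^*$.

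The *linear oracle* returns a maximizer of $\langle y,\cdot\rangle$ over $B_c$. One *call* consists of one use of this oracle, one product with $\phi$ and one with $\phi^a$. Complexity is measured in calls.

### 1.2 Existing methods

(i) *The smooth reformulation.* Let
$$\eta(h)=\inf\{s\ge0:\|x-s\phi(h)\|\le\epsilon\}.$$
Sheriff et al. (2025, Theorem 2.8) prove that (1) is equivalent to minimizing $\eta$ over a subset of $B_c$ on which it is convex and $\beta$-smooth. Acceleration then gives error $O(\beta/k^2)$. Parameter-free accelerated methods for functional constraints are also available (Deng et al., 2024). On the $\ell_1$ ball, the exponent has since been raised from two to three (Ouyang, 2026; Loginov et al., 2026; Martínez-Rubio et al., 2026). These counts are polynomial in $1/\delta$ and in the conditioning.

(ii) *Cutting planes.* The linear oracle separates the feasible set of the dual of (1). Centre-of-gravity methods therefore take $O(n)$ calls per digit (Levin, 1965; Nemirovski and Yudin, 1983).

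(iii) *Sketching.* The closest earlier result is the iterative Hessian sketch of Pilanci and Wainwright (2016) for constrained least squares. Per digit, it solves a sketched problem over the whole constraint set. The sketch size is the statistical dimension of the image under $\phi$ of the tangent cone *at the minimizer*. If $B_c$ is smooth and $\phi$ is onto, this dimension is $n-\frac12$. For ridge regression, a sketch of the size of the degrees of freedom suffices (Lacotte and Pilanci, 2020).

(iv) *Linear rates from additional structure.* For well-conditioned or random designs, gradient methods converge linearly down to the statistical error (Agarwal et al., 2012; Oymak et al., 2018). Linear rates for Frank–Wolfe variants use the geometry of particular sets, such as polytopes or the spectrahedron (Lacoste-Julien and Jaggi, 2015; Garber, 2026).

### 1.3 Contribution

(a) **An exponential rate for every cost and operator.** We define an effective dimension $\bar d$ and prove that $O(1+\bar d)$ calls per digit suffice (Theorem 2.5). It never exceeds the dimensions in (ii) and (iii). For almost every $x$, the asymptotic rate is bounded in terms of the degrees of freedom of the fit. The $O(\beta/k^2)$ guarantee can be kept at the same time.

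(b) **A bound free of conditioning under Gaussian noise.** At every scale, the expected effective dimension is controlled by the complexity of the true signal (Theorem 2.7). This can lower the count per digit from order $n$ to order $\sqrt{n\log n}$ (Example 4.3).

(c) **A matching lower bound.** As a function of $\bar d$, the bound in (a) is optimal up to a constant (Proposition 4.4).

The algorithm draws on approximate centres of gravity (Bertsimas and Vempala, 2004), simulated annealing (Kalai and Vempala, 2006), and dual updates of the radius (van den Berg and Friedlander, 2008; Harchaoui et al., 2015). Using noise to exclude bad instances follows smoothed analysis (Spielman and Teng, 2004). The new steps are a potential argument that pays only for the effective dimension, and a bound on that dimension at all scales.

Section 2 states the main results and Section 3 describes the algorithm. Section 4 gives examples and the lower bound. Proofs are collected in Section 5.

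**Notations.** The letter $C$ denotes absolute constants, and $g$ is a standard Gaussian vector in $\mathbb R^n$, independent of the data. For a compact convex $A\subset\mathbb R^n$, $\Pi_A$ is the projection onto $A$, and
$$H_A(y)=\max_{z\in A}\langle y,z\rangle,\qquad w(A)=\mathbb E H_A(g),\qquad F_A(y)=\max_{z\in A}\big\{\langle y,z\rangle-\tfrac12\|z\|^2\big\}.$$
Thus $F_A(y)=\frac12\|y\|^2-\frac12\operatorname{dist}(y,A)^2$ and $\nabla F_A=\Pi_A$. The statistical dimension of a closed convex cone $\mathcal T$ is $\operatorname{sd}(\mathcal T)=\mathbb E\|\Pi_{\mathcal T}(g)\|^2$.

## 2 Effective dimension and improved convergence rates

The standing assumptions are those of Sheriff et al.

**Assumption 2.1 (Cost function).** The map $c:\mathbb H\to\mathbb R$ is positively homogeneous, and $B_c$ is convex and compact.

**Assumption 2.2 (Strict feasibility).** We have $\|x\|>\epsilon>0$, and $\|x-\phi(f)\|<\epsilon$ for some $f$.

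In particular, $0\in\operatorname{int}B_c$ and $c^*>0$. For a solution $f^*$ of (1), put
$$K=\phi(B_c),\qquad Q=c^*K,\qquad z^*=\phi(f^*),\qquad r^*=x-z^*,$$
$$p=\langle r^*,z^*\rangle,\qquad \rho=\max\Big\{\|x\|,\ \max_{z\in Q}\|z\|\Big\},\qquad \Lambda=\rho^2/p .$$
By Lemma 5.1, these do not depend on the choice of $f^*$, and $1\le\Lambda<\infty$.

### 2.1 Arbitrary measurements

**Definition 2.3 (Effective dimension).** For a compact convex $A$ and $t>0$, let
$$d_A(y;t)=\frac2t\Big(\mathbb E F_A(y+\sqrt t\,g)-F_A(y)\Big).$$
The effective dimension of (1) at scale $t$ is $d(t)=d_Q(x;t)$. We write $\bar d=\sup_{t>0}d(t)$.

The divergence $\operatorname{div}\Pi_A$ is the usual count of degrees of freedom for least squares over $A$ (Meyer and Woodroofe, 2000). For a polytope, it is almost everywhere the dimension of the smallest face containing the fit. The effective dimension is a local average of this count.

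**Proposition 2.4 (Properties of the effective dimension).**

1. We have $d_A(y;t)=\frac1t\int_0^t\mathbb E\operatorname{div}\Pi_A(y+\sqrt s\,g)\,ds$. Hence $0\le d(t)\le\operatorname{rank}\phi$, and $t\,d(t)$ is nondecreasing.
2. We have $d_A(y;t)\le2w(A)/\sqrt t$.
3. We have $d_A(y;t)\le\operatorname{sd}(\mathcal T)$, where $\mathcal T$ is the tangent cone of $A$ at $\Pi_A(y)$.
4. If $y\in A$, then $d_A(y;t)$ is nonincreasing in $t$.
5. If $\Pi_A$ is differentiable at $y$, then $d_A(y;t)\to\operatorname{div}\Pi_A(y)$ as $t\to0$.

**Theorem 2.5 (Exponential convergence).** Let Assumptions 2.1 and 2.2 hold, and let $0<\delta\le1$. Algorithm 1 returns a $\delta$-solution, and its number of calls $N(\delta)$ has the following properties.

(i) With $t_-=\delta\rho^2/(10^3n\Lambda^2)$ and $t_+=10^3n\rho^2$,
$$N(\delta)\ \le\ C\int_{t_-}^{t_+}\big(1+d(t)\big)\frac{dt}t\ \le\ C(1+\bar d)\log\frac{2n\Lambda}\delta.\tag{2}$$

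(ii) Fix $c$, $\phi$ and $\epsilon$. For Lebesgue-almost every $x$ satisfying Assumption 2.2, the projection onto the corresponding set $Q$ is differentiable at $x$, and
$$\limsup_{\delta\to0}\frac{N(\delta)}{\log(1/\delta)}\le C\big(1+\operatorname{div}\Pi_Q(x)\big).$$

**Remark 2.6 (Comparison with the smooth reformulation).** Let $e(f^*)=\min_s\|x-sz^*\|^2$. Then
$$p=\|z^*\|\sqrt{\epsilon^2-e(f^*)}\ge(\|x\|-\epsilon)\sqrt{\epsilon^2-e(f^*)}.$$
The constant $\beta$ of Sheriff et al. grows polynomially as either of these two margins shrinks. In (2) they appear only inside a logarithm, and the algorithm needs no estimate of them.

### 2.2 Measurements with Gaussian noise

For a worst-case $x$, the dimension $\bar d$ can be of order $\operatorname{rank}\phi$, and (2) is then the cutting-plane bound. Noisy data allow a better estimate.

Let $x=\phi(f_0)+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I_n)$, and let $\epsilon\ge\sigma$ be fixed. Consider the event
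$$\mathcal E=\{\|\xi\|<\epsilon<\|x\|\}.$$
It says that the true signal is strictly feasible and zero is infeasible, so it implies Assumption 2.2. With $R=\max_{z\in K}\|z\|$, define
$$S=\frac{\epsilon+R\,c(f_0)}\sigma,\qquad \omega=\frac{c(f_0)\,w(K)}\sigma,$$
$$d_0=\frac1{\sigma^2}\,\mathbb E\max_{c(f)\le c(f_0)}\Big\{2\langle\xi,\phi(f-f_0)\rangle-\|\phi(f-f_0)\|^2\Big\}.$$
Here $\omega$ and $d_0$ are the global and localized Gaussian complexities used in risk bounds. Finally, let $b\ge0$ be the smallest number such that
$$\mathbb P\big(\mathcal E\text{ and }\|\phi(f^*-f_0)\|^2>b\sigma^2\big)\le1/n .$$

**Theorem 2.7 (Complexity under Gaussian noise).** Let $c$ satisfy Assumption 2.1, and let $\phi$ and $f_0$ be arbitrary. Put
$$D=\min\{\omega,\ d_0+b\}+\log(2nS).$$
Then $\mathbb E[d(t)\mathbf 1_{\mathcal E}]\le CD$ for every $t>0$. For every $0<\delta\le1$,
$$\mathbb E\big[N(\delta)\mathbf 1_{\mathcal E}\big]\le C\,D\,\log\frac{2nS}\delta.\tag{3}$$
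Moreover,
$$b\le C\Big(d_0+(\epsilon^2/\sigma^2-n)_++\sqrt{n\log2n}\Big).\tag{4}$$

Neither $\beta$ nor $\Lambda$ occurs in (3), and the algorithm is not given $\sigma$ or $D$.

## 3 The annealed LIP solver

The method keeps a finite set $\mathcal A\subset B_c$, a lower bound $\tau\le c^*$ and a temperature $T>0$. Its inner approximation of $Q$ is $A=\tau\phi(\operatorname{conv}\mathcal A)$. Write
$$q(z)=\tfrac12\big(\|x-z\|^2-\epsilon^2\big),\qquad q_A=\min_{z\in A}q(z).$$
Let $\pi_{A,T}$ be the probability law on $\mathbb R^n$ with density proportional to
$$\exp\Big(-\frac{\frac12\|r-x\|^2+H_A(r)}T\Big).$$
Denote its mean by $m$ and its covariance by $\Sigma$, and put $\nu=n-\operatorname{tr}\Sigma/T$. The method may use any estimates $\hat m,\hat\nu$ satisfying
$$\|\Sigma^{-1/2}(\hat m-m)\|\le\tfrac1{20},\qquad\|\hat m-m\|^2\le T,\qquad\nu\le\hat\nu\le\nu+1.\tag{5}$$

> **Algorithm 1: The annealed LIP solver**
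>
> **Input:** $x$, $\epsilon$, $\delta$. **Initialize:** $\mathcal A=\{0\}$, $\tau=0$, $T=\|x\|^2$.
>
> Repeat:
>
> 1. **Stopping test.** Minimize $\eta$ over $\operatorname{conv}\mathcal A$. If a minimizer $h$ has $\eta(h)\le(1+\delta)\tau$, output $\eta(h)h$.
> 2. Compute $q_A$ and estimates satisfying (5).
> 3. **Cooling step.** If $q_A<4T(\hat\nu+1)$, replace $T$ by $T/2$.
> 4. **Oracle step.** Otherwise, obtain $h\in\arg\max_{B_c}\langle\phi^a(\hat m),\cdot\rangle$, add it to $\mathcal A$, and set
> $$\tau\leftarrow\max\Big\{\tau,\ \frac{\langle\hat m,x\rangle-\epsilon\|\hat m\|}{\langle\hat m,\phi(h)\rangle}\Big\}.$$

**Remark 3.1 (Work between calls).** Steps 1–3 use only stored vectors. The law $\pi_{A,T}$ is Gaussian on the orthogonal complement of $\operatorname{span}A$. After $k$ calls, (5) therefore concerns a log-concave density in at most $k$ variables, which can be sampled by random walks (Lovász and Vempala, 2007). This work is heavier than a gradient step. The theorems count calls and make no claim about CPU time.

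**Remark 3.2 (Keeping the accelerated guarantee).** Other points of $B_c$ may be added to $\mathcal A$ at any time, since this keeps $A\subset Q$ and can only lower the potential defined below. Suppose that after each call we add the next feasible iterate of the accelerated scheme of Sheriff et al. The minimum of $\eta$ over $\operatorname{conv}\mathcal A$ then obeys both their $O(\beta/k^2)$ bound and the bounds of Section 2.

### 3.1 Progress of an oracle step

We measure progress by the potential
$$\Psi(A,T)=\log\mathbb E\exp\Big(-\frac{H_A(x+\sqrt T g)}T\Big)+\frac{\|x\|^2-\epsilon^2}{2T}.$$

**Proposition 3.3 (Oracle step).** Every oracle step is well defined, preserves $\tau\le c^*$, and decreases $\Psi$ by at least $1/16$.

### 3.2 Cost of lowering the temperature

Cooling may increase the potential. The effective dimension bounds both this increase and how low the potential can go.

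**Proposition 3.4 (Cooling).** Let $A$ be compact and convex, with $0\in A\subset Q$.

(i) If $0<T\le t_+$, then $\Psi(A,T)\ge-2-\frac12\int_T^{t_+}d(t)\,dt/t$.

(ii) If $q_A<4T(\nu+2)$, then
$$\Psi(A,T/2)-\Psi(A,T)\le C\int_{324T}^{648T}\big(1+d(t)\big)\frac{dt}t.$$

## 4 Examples and optimality

### 4.1 Results for standard costs

**Example 4.1 (Arbitrary operators).** If $B_c$ is the convex hull of $M$ points, then $w(K)\le R\sqrt{2\log M}$. When $R\,c(f_0)$ and $\epsilon$ are $O(\sigma\sqrt n)$, this gives $D=O(\sqrt{n\log M})$, however degenerate $\phi$ or the polytope may be. For the nuclear norm on $\ell\times\ell$ matrices, Gaussian comparison gives $\omega\le2\sqrt\ell\,\|\phi\|\,\|f_0\|_*/\sigma$.

**Example 4.2 (Structured signals).** Let $\mathcal C$ be the closed descent cone of $c$ at $f_0$, and suppose that $\|\phi(f)\|\ge\|\phi\|\|f\|/\kappa$ on $\mathcal C$. Since $\phi^a(g)/\|\phi\|$ has covariance at most the identity, $d_0\le\kappa^2\operatorname{sd}(\mathcal C)$. Here $\operatorname{sd}(\mathcal C)$ is $O(s\log(e\ell/s))$ for $s$-sparse vectors in $\mathbb R^\ell$ with the $\ell_1$ norm. It is $O(s\ell)$ for rank-$s$ matrices of order $\ell$ with the nuclear norm (Chandrasekaran et al., 2012). Nothing is assumed about the structure of $f^*$.

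**Example 4.3 (Separation from earlier bounds).** Take $n\ge3$, $\phi=I_n$ and $c=\|\cdot\|_{1+1/\log n}$. Let $f_0=\sigma\sqrt n\,e_1$ and $\epsilon=1.1\,\sigma\sqrt n$, so that $\mathbb P(\mathcal E)\to1$. Every boundary tangent cone is a half-space, so the bounds (ii) and (iii) of Section 1.2 are of order $n$ per digit. In contrast, $w(K)=O(\sqrt{\log n})$ and $D=O(\sqrt{n\log n})$.

### 4.2 A lower bound

**Proposition 4.4 (Optimality).** Let $n\ge\ell\ge2$, and let $\delta$ be sufficiently small. Every deterministic method that accesses $c$ only through a linear oracle needs at least $\ell\log(1/\delta)/C$ calls to find a $\delta$-solution of some LIP with $\bar d\le\ell$ and $\Lambda\le1/\delta$.

Thus the last bound in (2) is sharp up to its constant. We do not claim that it is attained on every instance.

## 5 Technical Proofs

**Lemma 5.1 (The optimum, and restoring feasibility).** We have $z^*=\Pi_Q(x)$, $\|r^*\|=\epsilon$ and $0<p\le\|x\|^2$. Put $\Delta=\delta\rho^2/(32\Lambda^2)$ and $\theta=\delta/(2\Lambda)$. If $z\in Q$ and $q(z)\le\Delta$, then $q((1+\theta)z)\le0$.

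*Proof.* A point of $Q$ at distance less than $\epsilon$ from $x$ could be shrunk, giving a feasible cost below $c^*$. Hence $\operatorname{dist}(x,Q)=\epsilon$ and $z^*=\Pi_Q(x)$. It follows that $p=H_Q(r^*)\ge0$. If $p=0$, then $r^*\perp\operatorname{image}\phi$, because $0\in\operatorname{int}B_c$. This contradicts strict feasibility. Also $\|x\|^2=\epsilon^2+2p+\|z^*\|^2\ge p$.

For every $z\in\mathbb R^n$,
$$q(z)=\langle r^*,z^*-z\rangle+\tfrac12\|z-z^*\|^2,\tag{6}$$
and both terms are nonnegative on $Q$. For $z\in Q$, since $\theta\le1$,
$$q((1+\theta)z)\le-\theta p+2\langle r^*,z^*-z\rangle+4\|z-z^*\|^2+\theta^2\rho^2\le-\tfrac12\theta p+8q(z).$$
Finally, $\Delta=\theta p/16$. ∎

*Proof of Proposition 2.4.* Gaussian integration by parts gives
$$\frac d{ds}\mathbb EF_A(y+\sqrt s g)=\tfrac12\mathbb E\operatorname{div}\Pi_A(y+\sqrt sg).$$
Almost everywhere, the Jacobian of $\Pi_A$ is symmetric, has spectrum in $[0,1]$, and has range in $\operatorname{span}A$. This proves part 1. Part 2 follows from $F_A(y+v)\le F_A(y)+H_A(v)$.

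With $z_0=\Pi_A(y)$, define
$$G(v):=F_A(y+v)-F_A(y)-\langle z_0,v\rangle=\max_{\zeta\in A-z_0}\big\{\langle y-z_0+v,\zeta\rangle-\tfrac12\|\zeta\|^2\big\}.\tag{7}$$
Then $d_A(y;t)=2\mathbb EG(\sqrt tg)/t$. Since $\langle y-z_0,\zeta\rangle\le0$ in (7), we have $0\le G(v)\le\frac12\|\Pi_{\mathcal T}(v)\|^2$. This proves part 3, and part 5 follows by dominated convergence.

If $y\in A$, then $d_A(y;t)$ is the expected maximum of $2\langle g,\zeta\rangle-\|\zeta\|^2$ over $(A-y)/\sqrt t$. These sets shrink as $t$ grows, which proves part 4. ∎

### 5.1 Proofs for the annealed solver

In the next two lemmas, $A$ is compact and convex with $0\in A\subset Q$. We let $r\sim\pi_{A,T}$ and put $z=x-m$. Note that
$$q(z)=F_Q(x)-\langle x,z\rangle+\tfrac12\|z\|^2,\qquad F_Q(x)=\tfrac12(\|x\|^2-\epsilon^2).$$

**Lemma 5.2 (Moment identities).** We have $z\in A$, $0\le\nu\le n$, and
$$\mathbb E[H_A(r)-\langle z,r\rangle]=T\nu,\qquad q(z)\le q_A+T\nu,\qquad T\,\partial_T\Psi(A,T)=\frac\nu2-\frac{q(z)}T.$$

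*Proof.* Let $U(r)=\frac12\|r-x\|^2+H_A(r)$. Integration by parts gives $\mathbb E\nabla U(r)=0$ and $\mathbb E\langle r-m,\nabla U(r)\rangle=nT$. The first relation says $z=\mathbb E\nabla H_A(r)\in A$. Since $\langle r,\nabla H_A(r)\rangle=H_A(r)$, the second says
$$\operatorname{tr}\Sigma+\mathbb EH_A(r)-\langle m,z\rangle=nT.$$
This is the first identity. Its integrand is nonnegative, so $\nu\ge0$. The bound $\nu\le n$ holds by definition.

Convexity of $q$ and Jensen's inequality give $q(z)-q_A\le H_A(m)-\langle m,z\rangle\le T\nu$.

The expectation in $\Psi$ equals $(2\pi T)^{-n/2}\int e^{-U/T}$. Hence
$$T\partial_T\Psi=\frac{\mathbb EU-F_Q(x)}T-\frac n2.$$
Now substitute
$$\mathbb EU=\tfrac12\|z\|^2+\tfrac12\operatorname{tr}\Sigma+\langle m,z\rangle+T\nu=\langle x,z\rangle-\tfrac12\|z\|^2+\tfrac12T(n+\nu).\qquad∎$$

**Lemma 5.3 (Dimension comparison).** For every $a\ge1$,
$$a\nu\le\frac{2q(z)}T+a^2d(a^2T).$$

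*Proof.* We first couple $r$ and $g$ so that
$$r=x+\sqrt Tg-\zeta,\qquad\zeta\in A\text{ almost surely}.\tag{8}$$
We use a synchronous coupling of Langevin diffusions, as in Khudiakova et al. (2024).

Let $\tilde H$ be a Gaussian mollification of $H_A$. Its gradient is Lipschitz and takes values in $A$. Using one Brownian motion $W$, solve
$$dX_s=-(X_s-x+\nabla\tilde H(X_s))\,ds+\sqrt{2T}\,dW_s,\qquad dY_s=-(Y_s-x)\,ds+\sqrt{2T}\,dW_s .$$
Start from $Y_0=X_0$, distributed according to the stationary law of $X$. That law is $\pi_{A,T}$ with $\tilde H$ in place of $H_A$. Since $A$ is convex and contains zero,
$$Y_s-X_s=\int_0^se^{-(s-u)}\nabla\tilde H(X_u)\,du\in A.$$
As $s\to\infty$, the law of $Y_s$ tends to $\mathcal N(x,TI_n)$. As the mollification vanishes, $\tilde H\to H_A$ uniformly. The joint laws are tight and $A$ is closed, so two successive subsequential limits give (8).

By (8), $\mathbb E\zeta=z$. With $V=\mathbb E\|\zeta-z\|^2$, taking variances in (8) gives $T\nu=2\sqrt T\,\mathbb E\langle g,\zeta\rangle-V$. Because $\zeta\in Q$,
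$$\begin{aligned}
F_Q(x)+\tfrac12a^2T\,d(a^2T)&=\mathbb EF_Q(x+a\sqrt Tg)\\
&\ge\mathbb E\big[\langle x+a\sqrt Tg,\zeta\rangle-\tfrac12\|\zeta\|^2\big]\\
&=F_Q(x)-q(z)+\tfrac12aT\nu+\tfrac12(a-1)V .
\end{aligned}$$
Dropping the last term proves the lemma. ∎

*Proof of Proposition 3.3.* Inductively $\tau\le c^*$, so $A\subset Q$. By (5) and the test for an oracle step,
$$\begin{aligned}
\langle\hat m,x\rangle-\epsilon\|\hat m\|-\langle\hat m,z\rangle&\ge\langle\hat m,m\rangle-\tfrac12\|\hat m\|^2-\tfrac12\epsilon^2\\
&=q(z)-\tfrac12\|\hat m-m\|^2\ \ge\ 4T\nu+3T.
\end{aligned}\tag{9}$$
On the other hand,
$$c^*\langle\hat m,\phi(h)\rangle=H_Q(\hat m)\ge\langle\hat m,z^*\rangle\ge\langle\hat m,x\rangle-\epsilon\|\hat m\|.\tag{10}$$
If $H_Q(\hat m)=0$, then $\hat m\perp\operatorname{image}\phi$, and (9) contradicts (10). So the denominator in the update is positive, and (10) shows that the new radius $\tau'$ is at most $c^*$.

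The new set $A'$ contains $A$ and $v=\tau'\phi(h)$. By (9), $\langle\hat m,v-z\rangle\ge4T\nu+3T$.

A real log-concave variable is at least its mean with probability at least $1/e$, and its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Applying this to $\langle r,v-z\rangle$ and using (5) gives
$$\mathbb P\big(\langle r,v-z\rangle\ge4T\nu+3T\big)\ge\tfrac1e-\tfrac1{20}.$$
By Lemma 5.2 and Markov's inequality, $H_A(r)-\langle z,r\rangle\le4T\nu$ with probability at least $3/4$. When both events occur, $H_{A'}(r)-H_A(r)\ge3T$. Since $H_{A'}\ge H_A$ everywhere,
$$e^{\Psi(A',T)-\Psi(A,T)}=\mathbb E\,e^{-(H_{A'}(r)-H_A(r))/T}\le1-\big(\tfrac1e-\tfrac3{10}\big)(1-e^{-3})\le1-\tfrac1{16}.\qquad∎$$

*Proof of Proposition 3.4.* (i) Lemmas 5.2 and 5.3, with $a=1$, give $t\,\partial_t\Psi(A,t)\le d(t)/2$. Jensen's inequality gives
$$\Psi(A,t_+)\ge-\rho\big(\rho+\sqrt{nt_+}\big)/t_+\ge-2.$$
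Integrate from $T$ to $t_+$.

(ii) Write $\nu_t$ for the value of $\nu$ at temperature $t$. The same lemmas, with $a=18$, give
$$8\nu_t\le q_A/t+162\,d(324t).\tag{11}$$
At $t=T$, combining (11) with the hypothesis yields $q_A/T\le16+162\,d(324T)$.

For $T/2\le t\le T$, Proposition 2.4(1) gives $d(324t)\le2d(324T)$. By Lemma 5.2 and (11),
$$-t\,\partial_t\Psi(A,t)\le q_A/t+\nu_t/2\le C\big(1+d(324T)\big).$$
Integrate over $[T/2,T]$, and note that $d(t)\ge d(324T)/2$ on $[324T,648T]$. ∎

*Proof of Theorem 2.5.* (i) Any output is feasible and has cost at most $(1+\delta)\tau\le(1+\delta)c^*$. By Lemma 5.1, the stopping test succeeds whenever $q_A\le\Delta$.

A cooling step at temperature $T$ therefore has $\Delta<q_A<4T(n+2)\le12nT$. Hence every temperature lies in $[t_-,\|x\|^2]$, and there are finitely many cooling steps. Their intervals $[324T,648T]$ lie in $[t_-,t_+]$ and have disjoint interiors.

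Let $J\ge1$ be the integral in (2). Initially $\Psi\le1/2$. After any number $k$ of oracle steps, Propositions 3.3 and 3.4 give
$$-2-\tfrac12J\le\Psi\le\tfrac12+CJ-\tfrac k{16}.$$
Thus $k\le CJ$, and the algorithm stops. The second inequality in (2) follows from $t_+/t_-=10^6n^2\Lambda^2/\delta$.

(ii) The map $\Pi_Q$ is differentiable at $x$ exactly when $\Pi_K$ is differentiable at $y=x/c^*$. By Lemma 5.1, $x=\epsilon y/\operatorname{dist}(y,K)$. This expression is locally Lipschitz in $y\notin K$, so it maps null sets to null sets. By Rademacher's theorem, the exceptional $x$ form a null set. Now apply Proposition 2.4(5) to the integral in (2). ∎

### 5.2 Proofs for Gaussian noise

The first lemma is in the spirit of the concentration of intrinsic volumes (Amelunxen et al., 2014).

**Lemma 5.4 (Tail of the degrees of freedom).** For a compact convex $A$, a point $y$, and $v,u>0$,
$$\mathbb P\big(\operatorname{div}\Pi_A(y+\sqrt v g)>6\,d_A(y;4v)+13u\big)\le2e^{-u}.$$

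*Proof.* By scaling, take $v=1$. Let $G$ be as in (7), and put $\zeta=\nabla G(g)$ and $L=\operatorname{div}\Pi_A(y+g)$.

The map $g\mapsto g+\nabla G(g)$ is Lipschitz and injective. Its Jacobian determinant is at least $2^L$, because $1+\lambda\ge2^\lambda$ on $[0,1]$. A change of variables gives
$$\mathbb E\big[2^L\exp(-\langle g,\zeta\rangle-\tfrac12\|\zeta\|^2)\big]\le1.$$

The function $G$ is nonnegative, convex and $1$-smooth. Hence $\frac12\|\zeta\|^2\le G(g)$ and $\langle g,\zeta\rangle\le G(2g)-G(g)$. By Markov's inequality, $L\log2\le G(2g)+u$ with probability at least $1-e^{-u}$.

The inequality $\|\nabla G\|^2\le2G$ also shows that $g\mapsto\sqrt{2G(2g)}$ is $2$-Lipschitz. Its second moment is $4d_A(y;4)$. Gaussian concentration gives
$$\mathbb P\big(G(2g)>4d_A(y;4)+8u\big)\le e^{-u}.\tag{12}$$
Combine the two estimates. ∎

This lemma cannot be applied directly to $Q$, whose radius $c^*$ depends on the noise. Step 2 below removes that dependence.

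*Proof of Theorem 2.7.* Dividing $x$, $\epsilon$ and $\phi$ by $\sigma$, assume $\sigma=1$. Put $x_0=\phi(f_0)$ and $c_0=c(f_0)$. We may assume $c_0>0$, since otherwise $\mathcal E$ is empty. Then $\|x_0\|\le S$ and $d_0=d_{c_0K}(x_0;1)$. On $\mathcal E$ we have $c^*\le c_0$.

*Step 1: fixed radii.* For $j=0,1$, let
$$I_j=\{\tau\in(0,c_0]:\operatorname{dist}(x_0,\tau K)\le\sqrt b+j\}.$$
For $\tau\le c_0$ we have $F_{\tau K}\le F_{c_0K}$, and the difference at $x_0$ is $\frac12\operatorname{dist}(x_0,\tau K)^2$. Parts 2 and 4 of Proposition 2.4 therefore give
$$d_{\tau K}(x_0;v)\le d_1:=\min\{2\omega,\ d_0+(\sqrt b+1)^2\}\qquad(\tau\in I_1,\ v\ge1).$$

Fix $s>0$ and put $X=x+\sqrt sg$. Let $L:\mathbb R^n\to[0,n]$ be a Borel version of $\operatorname{div}\Pi_K$, so that $\operatorname{div}\Pi_{\tau K}(y)=L(y/\tau)$ for almost every $y$. Set
$$\alpha=\frac1{n(2n+S)},\qquad u=\log\frac{2nS}\alpha,\qquad k=6d_1+13u\le CD.$$
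By Lemma 5.4,
$$\mathbb P\big(L(X/\tau)>k\big)\le2e^{-u}\qquad(\tau\in I_1).\tag{13}$$

*Step 2: the random radius.* Write $c^*(x,\epsilon)$ for the optimal value as a function of the data. It is jointly positively homogeneous. Define the Borel set
$$\mathcal B=\big\{(y,Y):\ c^*(y,\epsilon)\in I_0,\ L\big(Y/c^*(y,\epsilon)\big)>k\big\}.$$

Let $1-\alpha\le\lambda\le1$. In the independent coordinates $(x,X-x)$, the relative entropy of $(x,X)$ with respect to $(x,X)/\lambda$ is
$$n(\lambda^2-1-2\log\lambda)+\tfrac12(1-\lambda)^2\|x_0\|^2\le\alpha^2(3n+S^2/2).$$
By Pinsker's inequality,
$$\mathbb P\big((x,X)\in\mathcal B\big)\le\tfrac1n+\mathbb P\big((x,X)/\lambda\in\mathcal B\big).\tag{14}$$

Suppose that $(x,X)/\lambda\in\mathcal B$, and put $\tau=c^*(x,\lambda\epsilon)=\lambda c^*(x/\lambda,\epsilon)$. Then
$$\tau\in\lambda I_0\subset I_1,\qquad L(X/\tau)>k,\qquad\lambda\epsilon=\operatorname{dist}(x,\tau K).$$
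The inclusion holds because $(1-\lambda)\|x_0\|\le1$.

The map $\tau\mapsto\operatorname{dist}(x,\tau K)$ is $R$-Lipschitz. For fixed $(x,X)$, the set of such $\lambda$ thus has Lebesgue measure at most
$$\frac R\epsilon\,\big|\{\tau\in I_1:L(X/\tau)>k\}\big|.$$
Average (14) over $\lambda$, and use Fubini's theorem and (13):
$$\mathbb P\big((x,X)\in\mathcal B\big)\le\frac1n+\frac{2Rc_0}{\alpha\epsilon}e^{-u}\le\frac2n.$$

By the definition of $b$, the event $\mathcal E\cap\{c^*\notin I_0\}$ has probability at most $1/n$. Since $L\le n$, we obtain $\mathbb E[L(X/c^*)\mathbf 1_{\mathcal E}]\le k+3$. Averaging over $s\in(0,t)$ and using Proposition 2.4(1) gives $\mathbb E[d(t)\mathbf 1_{\mathcal E}]\le CD$.

*Step 3: the limits of integration.* On $\mathcal E$ we have $\rho\le S$ and $c^*/c_0\ge(\|x\|-\epsilon)/S$. Put $Z=1/\big((\|x\|-\epsilon)(\epsilon-\|\xi\|)\big)$. Since $(c^*/c_0)x_0\in Q$ and $\epsilon\ge1$,
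$$p\ge\frac{c^*}{c_0}\langle r^*,x-\xi\rangle\ge\frac{c^*}{c_0}\,\epsilon(\epsilon-\|\xi\|)\ge\frac1{SZ}.$$
Hence $t_-\ge\delta/(10^3nS^4Z^2)$ and $t_+\le t_2:=10^3nS^2$. With $t_1=\delta/(10^3n^7S^4)$, Theorem 2.5 and $d\le n$ give
$$N(\delta)\le C\int_{t_1}^{t_2}(1+d(t))\frac{dt}t+Cn\log_+(Z/n^3).$$

The boundary of a convex body has Gaussian surface measure at most $4n^{1/4}$ (Ball, 1993). So the densities of $\|x\|$ and $\|\xi\|$ are at most $4n^{1/4}$, and $\mathbb P(\mathcal E,\ Z>v)\le8n^{1/4}v^{-1/2}$. Integrating gives $\mathbb E[\log_+(Z/n^3)\mathbf 1_{\mathcal E}]\le16/n$. Together with Step 2, this proves (3).

*Step 4: the bound on $b$.* Let $G$ be given by (7) with $A=c_0K$ and $y=x_0$. On $\mathcal E$, the vector $\zeta=z^*-x_0$ lies in $c_0K-x_0$ and satisfies $\|\xi-\zeta\|=\epsilon$. Therefore
$$\|\zeta\|^2=2(\epsilon^2-\|\xi\|^2)+4\langle\xi,\zeta\rangle-\|\zeta\|^2\le2(\epsilon^2-\|\xi\|^2)+2G(2\xi).$$
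Take $u=\log2n$. Apply (12), using $d_{c_0K}(x_0;4)\le d_0$, and the bound $\mathbb P(\|\xi\|^2<n-2\sqrt{nu})\le e^{-u}$ of Laurent and Massart (2000). This gives (4). ∎

### 5.3 Proof of the lower bound

We use the following result of Nemirovski and Yudin (1983). For all sufficiently small $\theta$, a deterministic method needs at least $j\log(1/\theta)/C$ value-and-subgradient queries, in the worst case, to minimize a $1$-Lipschitz convex function to accuracy $\theta$ on the unit ball of $\mathbb R^j$.

*Proof of Proposition 4.4.* Let $\psi$ be such a function on $\mathbb R^{\ell-1}$. After one query we may assume $\psi(0)=0$. For nonzero $u=(u_1,u')\in\mathbb R^\ell$, put
$$s(u)=\max\{|u_1|,\|u'\|\},\qquad H(u)=s(u)\big(4+\psi(u'/s(u))\big),$$
and let $H(0)=0$. If $y=u'/s(u)$ and $\gamma\in\partial\psi(y)$, then
$$H(v)\ge\big(4+\psi(y)-\langle\gamma,y\rangle\big)s(v)+\langle\gamma,v'\rangle\quad\text{for all }v,$$
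with equality at $v=u$. The coefficient of $s(v)$ is positive. Hence $H$ is sublinear, and one query to $\psi$ yields a subgradient of $H$. Since $3s\le H\le5s$, it is the support function of a ball $B_c$ satisfying Assumption 2.1. Its subgradients are the answers of the linear oracle.

Let $\phi$ be the inclusion $\mathbb R^\ell\subset\mathbb R^n$, so that $\bar d\le\ell$. Take $x=e_1$ and $\epsilon=\delta^{1/3}$. As in (10),
$$c^*=\max_{u\ne0}\frac{u_1-\epsilon\|u\|}{H(u)},$$
and $r^*$ is a maximizer. Under the normalization $s(u)=1$, every maximizer has $u_1=1$, because the numerator increases with $u_1$. Thus $r^*=\epsilon(1,y^*)/\|(1,y^*)\|$ with $\|y^*\|\le1$.

Comparing with $u=(1,y)$ gives $4+\psi(y)\ge(1-2\epsilon)(4+\psi(y^*))$ for all $\|y\|\le1$. So $y^*$ minimizes $\psi$ to accuracy $10\epsilon$. For small $\delta$ we also have $c^*\le1/3$, $\rho\le2$ and $p=\langle r^*,x\rangle-\epsilon^2\ge\epsilon/2$. Hence $\Lambda\le8/\epsilon\le1/\delta$.

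Let $f$ be a $\delta$-solution. Then $q(f)\le0$ and $\langle r^*,f\rangle\le(1+\delta)p$, so (6) gives $\|f-z^*\|^2\le2\delta p\le2\epsilon^4$. The vector $x-f$ therefore determines $y^*$ to within $O(\epsilon)$. Projecting this estimate onto the unit ball gives an $O(\epsilon)$-minimizer of $\psi$. This requires at least $\ell\log(1/\delta)/C$ calls. ∎
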